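# Minimax Redundancy of Log-Linear and Graphical Models over Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study universal coding for log-linear families in which each symbol carries a bounded number of binary features. The finite alphabet, the features and the reference weights are otherwise arbitrary, so every fixed graphical model is included, whatever its alphabet sizes. For length n and dimension d → ∞, we find the leading term of both the worst-case and the average minimax redundancy whenever d/n tends to zero or to infinity. In the second range, counting parameters gives the wrong answer, and a single-letter formula over partitions of the features gives the right one. For graphical models it is a Dilworth truncation. In particular, with n^{2/3} letters per variable, a pairwise model is asymptotically as costly as an unrestricted source exactly when its graph is rigid in the plane. We derive a similar formula for finite-range Markov random fields with connected interactions and polynomial alphabets. For d = Θ(n) we obtain only the order of the redundancy, but we prove that the Szpankowski–Weinberger constant need not add up over the edges of a triangle.**

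## I. Introduction

A large alphabet usually has internal structure. Its symbols are records with several fields, groups of words, or blocks of pixels, and the designer of a code often knows which components interact. For small alphabets, the value of this knowledge is found by counting free parameters. We ask what replaces that count when the alphabet grows with the data.

For a family $\mathcal S$ of memoryless sources over a finite alphabet $\mathcal A$, the worst-case and average minimax redundancies are

$$R_n^*=\min_Q\sup_{P\in\mathcal S}\max_{x^n}\log\frac{P(x^n)}{Q(x^n)},\qquad \bar R_n=\min_Q\sup_{P\in\mathcal S}\mathbf E_P\log\frac{P(X^n)}{Q(X^n)}.$$

Logarithms are natural, and code lengths need not be integers. Every prior on $\mathcal S$ gives $I(P;X^n)\le\bar R_n\le R_n^*$, and by Shtarkov [16],

$$R_n^*=\log\sum_{x^n}\sup_{P\in\mathcal S}P(x^n).\tag{1}$$

Let $D_{n,m}$ denote this sum for the family of all sources on $m$ letters. Orlitsky and Santhanam [13] found the leading term of $\log D_{n,m}$ for $m=o(n)$ and $n=o(m)$; see [15] for the average case. Szpankowski and Weinberger [19] gave precise asymptotics in all ranges, including the constant for $m=\alpha n$. They also asked how partial knowledge of the source changes the answer, and treated the case of some known symbol probabilities.

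Here we consider knowledge of the interactions. Each symbol $x$ has a known weight $w(x)>0$ and a known set $\phi(x)$ of at most $r$ *features*, taken from a finite set of any size. The *log-linear family* $\mathcal E$ is the closure of the set of sources

$$P_\theta(x)=\frac{w(x)}{Z(\theta)}\exp\sum_{f\in\phi(x)}\theta_f,\tag{2}$$

where the $\theta_f$ are arbitrary reals. The unrestricted family has $r=1$. A graphical model with $r$ interaction tables has one feature for each table entry, and each symbol carries $r$ of them.

For a fixed regular family of dimension $d$, the redundancy is $\frac d2\log n+O(1)$ [14], [20], but the constant depends on the family. Work on growing alphabets has treated envelope and tail constraints [23], monotone distributions [6], and Markov chains [22]. For Bayesian networks, the formula of [19] is applied table by table to define selection criteria [17]; see the survey [9]. We know of no earlier determination of the leading term for a non-decomposable model with growing alphabets, even for three variables with pairwise interactions. Such models have no closed-form maximum-likelihood estimator, so the generating functions of [19] are not available.

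Theorem 1 gives the leading term for all families (2) with bounded $r$, when $d\to\infty$ and $d/n$ tends to $0$ or $\infty$. Theorems 2 and 3 give explicit formulas for graphical models and random fields. Theorem 4 shows that a new effect appears for $d=\Theta(n)$, where the exact constant remains open.

## II. Main Results

The *dimension* $d$ of $\mathcal E$ is the affine dimension of the indicator vectors of the sets $\phi(x)$. We assume $d\ge1$. The *type* $T(x^n)$ lists how often each feature occurs in $x^n$, and $\mathcal T_n$ is the set of types.

For a measure $\mu$ on $\mathcal A$ and a set $S$ of features, put $\mu[S]=\mu\{x:S\subseteq\phi(x)\}$. With $\log^+=\max(\log,0)$, define

$$c_\mu(x)=\min_{\pi}\sum_{S\in\pi}\log^+\frac1{n\mu[S]},\qquad F_n=\min_\mu\max_{x\in\mathcal A}c_\mu(x).\tag{3}$$

Here $\pi$ runs over the partitions of $\phi(x)$, and $\mu$ over all probability distributions on $\mathcal A$.

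**Theorem 1:** *Let $\mathcal E$ be a log-linear family of dimension $d$ with at most $r$ features per symbol.*

*(i) For $n\ge d$,*

$$\frac d2\log\frac n{19rd}\le\bar R_n\le R_n^*\le\frac d2\log\frac nd+O\Big(d\log\log\frac{16n}d+\log n\Big),\tag{4}$$

*where the implied constant depends only on $r$.*

*(ii) For bounded $r$ and $d=\Theta(n)$, both redundancies are $\Theta(n)$.*

*(iii) There is an absolute constant $C$ such that, for all $n$ and $d$,*

$$nF_n-Cr^2\big(r+\log(1+F_n)\big)n\le\bar R_n\le R_n^*\le\log|\mathcal T_n|\le nF_n+(r^2+2)n.\tag{5}$$

*Moreover, $F_n\ge\log(d/n)-r^2-2$. Hence, for bounded $r$ and $n=o(d)$,*

$$\bar R_n\sim R_n^*\sim\log|\mathcal T_n|\sim nF_n.$$

**Remark 1.** The error terms depend neither on $|\mathcal A|$ nor on $w$. The leading terms do not depend on $w$ either, however uneven the weights are. Part (iii) also estimates the size of the $n$-fold sumset of any set of sparse zero-one vectors.

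We next evaluate the formula for graphical models. A symbol is now a vector $(x_v)_{v\in V}$, where $x_v$ takes $m_v$ values. Given $C_1,\dots,C_r\subseteq V$, the *hierarchical model* consists of the sources

$$P(x)\propto w(x)\prod_{j=1}^r\psi_j(x_{C_j})$$

with arbitrary positive tables $\psi_j$, together with their limits. For $B\subseteq\{1,\dots,r\}$, let $m(B)$ be the product of the $m_v$ over $v\in\bigcup_{j\in B}C_j$. Put

$$G_n=\min_\pi\sum_{B\in\pi}\log^+\frac{m(B)}n,\tag{6}$$

where $\pi$ runs over the partitions of $\{1,\dots,r\}$. A minimum of this form is called a Dilworth truncation.

**Theorem 2:** *For every hierarchical model, and all $n$ and alphabet sizes, (5) holds with $G_n$ in place of $F_n$. If $w$ is constant, then also*

$$nG_n-nr\log r\le R_n^*\le nG_n+(r^2+2)n.\tag{7}$$

**Remark 2.** Let the $C_j$ be the edges of a fixed graph without isolated vertices, and let $m_v=n^{\gamma+o(1)}$ with $\gamma>1/2$. Both redundancies are then asymptotic to $\rho(\gamma)\,n\log n$, where

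$$\rho(\gamma)=\min_\pi\sum_{B\in\pi}\big(\gamma|V(B)|-1\big)$$

and $V(B)$ is the vertex set of $B$. The unrestricted family on the same alphabet has coefficient $\gamma|V|-1$. For a cycle of length $k$ we get $\rho(\gamma)=\min\{k(2\gamma-1),\,k\gamma-1\}$. Knowing the cycle thus stops reducing the leading term at $\gamma=1-1/k$.

**Remark 3.** Lovász and Yemini [10] proved that $\min_\pi\sum_B(2|V(B)|-3)$ is the rank of the graph in the generic rigidity matroid of the plane. This rank is therefore $3\rho(2/3)$. At $\gamma=2/3$, the graph saves nothing in the leading term exactly when it is generically rigid.

For example, compare $K_{3,3}$ with the graph obtained from $K_4$ by joining two vertices with a new path of length three. The two models have the same alphabet and the same dimension. Their coefficients at $\gamma=2/3$ are $3$ and $8/3$. Rigidity is also known to bound the sample size needed for Gaussian maximum-likelihood estimates to exist [8].

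An image is a single array in which the same tables act at every position. Fix finite *shapes* $C_1,\dots,C_r\subset\mathbb Z^k$. Let $\Lambda=\{1,\dots,L\}^k$ and $n=L^k$, and consider the fields

$$P(x)\propto\prod_{j=1}^r\ \prod_{g:\,g+C_j\subseteq\Lambda}\psi_j(x_{g+C_j}),\qquad x\in\{1,\dots,m\}^\Lambda,$$

with positive tables, together with their limits. The redundancies now refer to one observation of the whole array.

**Theorem 3:** *Assume that no shape lies in a translate of another, and that the differences of points within shapes generate $\mathbb Z^k$. If $2\le m\le n^K$ for a fixed $K$, then both minimax redundancies equal*

$$n\min\Big\{\log m,\ \sum_{j=1}^r\log^+\frac{m^{|C_j|}}n\Big\}+O(n\log\log n).\tag{8}$$

**Remark 4.** For nearest-neighbor interactions in the plane and $m=n^\gamma$ with $\gamma>1/2$, the coefficient of $n\log n$ is $\min\{\gamma,4\gamma-2\}$. It reaches the cost of storing the raw image at $m=n^{2/3}$. If every table has at most $n$ entries, (8) is only an upper bound. Types of Markov fields over fixed alphabets were counted in [4], and recovering an array from its local patterns is studied in [12].

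Finally, let each table of a pairwise model have $m^2=\alpha n$ entries. One might expect each table to contribute $\log D_{n,m^2}$, which is known from [19]. This is an upper bound for forests, up to lower-order terms, but the triangle exceeds it.

**Theorem 4:** *Consider pairwise models with constant $w$ and $m$ letters per variable, and let $n\to\infty$.*

*(i) For a fixed forest with $r$ edges, $R_n^*\le r\log D_{n,m^2}+O(m\log n)$.*

*(ii) For the triangle, if $n=o(m^2)$ and $m^3=o(n^2)$, then*

$$R_n^*\ge3\log D_{n,m^2}+n\log\frac{81}{64}-o(n).\tag{9}$$

*Also, for every sufficiently large fixed $\alpha$, if $m^2/n\to\alpha$ then*

$$\liminf\frac{R_n^*-3\log D_{n,m^2}}n\ge\frac15.$$

Before the proofs, here is the reason for (3). To describe a type, one may cut the features of each symbol into groups and send the groups as an unordered list. A group with $M\gg n$ possible values costs about $\log(M/n)$. Cutting finely earns the discount $\log n$ more often, but it repeats information shared by the groups. Theorem 1(iii) says that no code improves on the best such cutting, to first order, even on average.

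## III. Analysis

We use three standard facts. First, the type is a sufficient statistic, so (1) gives

$$R_n^*=\log\sum_{t\in\mathcal T_n}\sup_{P\in\mathcal E}P(T=t)\le\log|\mathcal T_n|.\tag{10}$$

Second, for a given length, the counts of some $d$ features determine the type, and these counts sum to at most $rn$. There are also $d+1$ symbols with affinely independent feature vectors. Hence

$$\binom{n+d}d\le|\mathcal T_n|\le\binom{rn+d}d.\tag{11}$$

Third, Birch's theorem [5], in its form for closures [3], provides *moment matching*: for every distribution $\nu$ on $\mathcal A$, some $P\in\mathcal E$ has $P[f]=\nu[f]$ for all features $f$.

### A. Proof of Theorem 1(i) and (ii)

**Lower bound.** Let $\tau$ be uniform on $\mathcal T_n$. Draw $X^n$ from the member of $\mathcal E$ with $P[f]=\tau_f/n$, and let $T$ be its type. The integer variable $T_f-\tau_f$ has variance at most $\mathbf E\tau_f$. Its entropy is therefore at most $\frac12\log\big(2\pi e(\mathbf E\tau_f+\frac1{12})\big)$.

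Sum this bound over the $d$ determining features and use concavity. We obtain

$$\bar R_n\ge H(\tau)-H(T-\tau)\ge d\log\frac nd-\frac d2\log\Big(2\pi e\Big(\frac{rn}d+\frac1{12}\Big)\Big).$$

For $n\ge d$, this implies the first inequality in (4).

**Upper bound.** Put $\ell=\log(n/d)$. If $\ell$ is bounded in terms of $r$, then (10) and (11) suffice. So assume that $\ell$ is large; in particular, $|\mathcal T_n|\le e^{2d\ell}$. By continuity, we need only consider the sources (2). We cover them by small balls and bound the contribution of each ball to (10).

*Step 1: the covering.* We use a rank argument of the kind found in [1]. Write $\langle P,P'\rangle=\sum_x\sqrt{P(x)P'(x)}$, and set

$$\varepsilon=\frac d{n\ell},\qquad j=\Big\lceil\frac{3d\ell}{\sqrt\varepsilon}\Big\rceil,\qquad N_0=(j+1)\binom{rj+d}d.$$

Since $j/d=O(\ell^{3/2}e^{\ell/2})$,

$$\log N_0\le\tfrac12d\ell+O(d\log\ell)+\log n\le2d\ell.\tag{12}$$

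Suppose that $N_0+1$ sources satisfy $\langle P_a,P_b\rangle\le1-\varepsilon$ for $a\ne b$. By (2), $\langle P_a,P_b\rangle^i$ is a sum over $t\in\mathcal T_i$ of a function of $(a,t)$ times a function of $(b,t)$. This matrix thus has rank at most $|\mathcal T_i|$.

Let $g(z)$ be the Chebyshev polynomial of degree $j$ evaluated at $z/(1-\varepsilon)$, normalized so that $g(1)=1$. Then $|g|\le2e^{-j\sqrt\varepsilon}\le2e^{-3d\ell}$ on $[0,1-\varepsilon]$. The matrix $g(\langle P_a,P_b\rangle)$ is strictly diagonally dominant, yet its rank is at most $N_0$. This is a contradiction.

A maximal separated set therefore gives at most $N_0$ centers such that every source $P$ satisfies

$$\sum_x\big(\sqrt{nP(x)}-\sqrt{nP_0(x)}\big)^2\le\frac{2d}\ell\tag{13}$$

for some center $P_0$.

*Step 2: one ball.* For a measure $\lambda$ on $\mathcal A$, let $\Pi_\lambda$ be the law of the pair (length, type) of a Poisson sample with intensity $\lambda$. Stirling's formula gives $P(T=t)\le3\sqrt n\,\Pi_{nP}(n,t)$.

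Let $\mathcal U$ be the set of such pairs with length at most $\lceil20d\ell\rceil$. By (11), $\log|\mathcal U|=O(d\log\ell)$.

Fix $P_0$, let $P$ satisfy (13), and write $\lambda=nP$ and $\lambda_0=nP_0$. Put

$$E=\Big\{x:\big|\sqrt{\lambda(x)/\lambda_0(x)}-1\big|>1/\ell\Big\}.$$

By (13), $\lambda_0(E)\le2d\ell$ and $\lambda(E)\le8d\ell$. By Chernoff's bound, under either intensity the part of the sample in $E$ has its pair outside $\mathcal U$ with probability at most $e^{-6d\ell}$.

Let $\lambda'$ equal $\lambda$ off $E$ and zero on $E$. Let $\tilde\lambda$ equal $\lambda$ off $E$ and $\lambda_0$ on $E$. The two parts of a Poisson sample are independent, so

$$\Pi_\lambda(\sigma)\le e^{-6d\ell}+\max_{u\in\mathcal U}\Pi_{\lambda'}(\sigma-u),\qquad \Pi_{\lambda'}(\sigma)\le2|\mathcal U|\max_{u\in\mathcal U}\Pi_{\tilde\lambda}(\sigma+u).\tag{14}$$

The second inequality holds because, under $\lambda_0$, the part in $E$ takes some value in $\mathcal U$ with probability at least $1/(2|\mathcal U|)$.

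The ratio $z=\tilde\lambda/\lambda_0$ satisfies $|\sqrt z-1|\le1/\ell$. Taylor's formula then gives $z^\ell-1-\ell(z-1)\le34\ell^2(\sqrt z-1)^2$. Hence the $\ell$th moment of the likelihood ratio between the two Poisson samples is

$$\exp\sum_x\lambda_0(x)\big(z(x)^\ell-1-\ell(z(x)-1)\big)\le e^{68d\ell}.$$

By Hölder's inequality, $\Pi_{\tilde\lambda}(\sigma)\le e^{68d}\,\Pi_{\lambda_0}(\sigma)^{1-1/\ell}$.

The sum of $\Pi_{\lambda_0}^{1-1/\ell}$ over any $|\mathcal T_n|$ points is at most $|\mathcal T_n|^{1/\ell}\le e^{2d}$. Replacing the maxima in (14) by sums, we conclude that

$$\sum_{t\in\mathcal T_n}\ \sup_{P\text{ satisfying (13)}}P(T=t)\le3\sqrt n\,\big(1+2|\mathcal U|^3e^{70d}\big).$$

Together with (10) and (12), this proves (i).

**The case $d=\Theta(n)$.** The upper bound follows from (10) and (11). For the lower bound, choose a bounded integer $k$ with $kn\ge19erd$. Coding $k$ blocks separately gives $k\bar R_n\ge\bar R_{kn}$, and $\bar R_{kn}\ge d/2$ by (4). This proves (ii).

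### B. Proof of Theorem 1(iii)

The first lemma counts the descriptions outlined at the end of Section II.

**Lemma 1:** *If $c_\mu(x)\le F$ for all $x$, then $\log|\mathcal T_n|\le nF+(r^2+2)n$.*

*Proof.* Cut each $\phi(x_i)$ by an optimal partition, and let $k_S$ be the number of resulting groups equal to $S$. These numbers determine the type. With $g(S)=\log^+(1/(n\mu[S]))$, they satisfy $\sum k_S\le rn$ and $\sum k_Sg(S)\le nF$.

Put $z_S=2^{-r}e^{-g(S)}$. Then $z_S\le1/2$, and $\sum_Sz_S\le2^{-r}n\sum_S\mu[S]\le n$. Each admissible vector has $\prod_Sz_S^{k_S}\ge2^{-r^2n}e^{-nF}$. The sum of this product over all vectors is $\prod_S(1-z_S)^{-1}\le e^{2n}$. The lemma follows. ∎

For the lower bound, we switch features off independently at random. Every observed feature then reveals that it was left on. The hypothesis below is a weighted form of the spread condition in [21]. We write $y(S)=\sum_{f\in S}y_f$.

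**Lemma 2:** *Let $\mu$ be a distribution, let $y_f\ge0$, and let $K\ge1$. Suppose that every $x$ in the support of $\mu$ satisfies $F\le y(\phi(x))\le K$, and that*

$$n\mu[S]\,e^{y(S)}\le K$$

*for every nonempty $S\subseteq\phi(x)\cap\{f:y_f>0\}$. Then*

$$\bar R_n\ge n\big(F-r\log(16rK^4)-3\big).$$

*Proof.* Put $\lambda=\log(16rK^4)$, $u_f=\max(y_f-\lambda,0)$, $\delta=1/(2K)$ and $F'=F-r\lambda$. We may assume $F'>0$. On the support of $\mu$ we have $F'\le u(\phi(x))\le K$, and

$$\sum_{\emptyset\ne S\subseteq\phi(x)\cap\{u>0\}}n\mu[S]e^{u(S)}\le K\big((1+e^{-\lambda})^r-1\big)\le\delta^3.\tag{15}$$

Let $\Theta$ contain each feature $f$ independently with probability $e^{-u_f}$. Define the random measure

$$\nu(x)=\mu(x)\,e^{u(\phi(x))}\,\mathbf 1\{\phi(x)\subseteq\Theta\},$$

and let $|\nu|$ be its mass. Then $\mathbf E\nu(x)=\mu(x)$ and $\mathbf E\nu(x)\nu(x')=\mu(x)\mu(x')e^{u(\phi(x)\cap\phi(x'))}$. Grouping the $x'$ by the set $\phi(x)\cap\phi(x')\cap\{u>0\}$, we obtain from (15)

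$$\mathbf{Var}\,|\nu|\le\frac{\delta^3}n,\qquad \mathbf E\,\nu[f]^2\le\frac{\delta^3\mu[f]}n\quad\text{if }u_f>0.\tag{16}$$

So the event $\Omega=\{1-\delta\le|\nu|\le1+\delta\}$ has probability at least $1-\delta\ge1/2$.

Our prior is the law of $\Theta$ conditioned on $\Omega$. Given $\Theta$, draw $X^n$ from the member of $\mathcal E$ that matches the moments of $\nu/|\nu|$. This is the only place where $w$ enters.

Let $U$ be the set of observed features. Features outside $\Theta$ have probability zero, so the posterior is supported on $\{\Theta\supseteq U\}$. That set has prior probability at most $2e^{-u(U)}$. Therefore

$$\bar R_n\ge I(\Theta;X^n)\ge\mathbf E[u(U)\mid\Omega]-\log2.$$

On $\Omega$, the feature $f$ belongs to $U$ with probability at least

$$1-e^{-n\nu[f]/(1+\delta)}\ge\frac{n\nu[f]}{1+\delta}-\frac{n^2\nu[f]^2}2.$$

Also, $\sum_fu_f\nu[f]\ge F'|\nu|$ and $\sum_fu_f\mu[f]\le K$. Since $u(U)\ge0$, (16) yields

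$$\mathbf E[u(U)\mid\Omega]\ge\Pr(\Omega)\,\mathbf E[u(U)\mid\Omega]\ge nF'\frac{(1-\delta)^2}{1+\delta}-\frac{n\delta^3K}2.$$

The fraction multiplying $nF'$ is at least $1-3\delta$, and $F'\le K$. The right side is thus at least $nF'-2n$. ∎

We now extract the numbers $y_f$ from the partition costs in (3).

**Lemma 3:** *If $c_\mu(x)\ge F\ge0$ on the support of $\mu$, then*

$$\bar R_n\ge nF-Cr^2\big(r+\log(1+F)\big)n.$$

*Proof.* Put $h(S)=\log(1/(n\mu[S]))$.

*Step 1: $h$ is nearly submodular on most symbols.* For $x$ in the support of $\mu$, define

$$J(x)=\sum_{\substack{S,S'\subseteq\phi(x)\\ S\cap S'\ne\emptyset}}\frac{\mu[S]\,\mu[S']}{\mu[S\cup S']\,\mu[S\cap S']}.$$

Averaging over $x$ cancels the factor $\mu[S\cup S']$. Since $\sum_{S\supseteq I}\mu[S]\le2^{r-|I|}\mu[I]$, grouping by $I=S\cap S'$ gives

$$\mathbf E_\mu J\le\sum_I4^{r-|I|}\mu[I]\le5^r.$$

Let $\kappa=\log(2\cdot5^r)$, and call $x$ *regular* if $J(x)\le e^\kappa$. Regular symbols have mass at least $1/2$.

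For a regular $x$, set $h'(S)=h(S)-\kappa\binom{|S|}2$. Any two intersecting subsets of $\phi(x)$ satisfy

$$h'(S\cup S')+h'(S\cap S')\le h'(S)+h'(S').\tag{17}$$

This is an equality for nested sets. For other pairs, $h$ violates it by at most $\kappa$, and the binomial terms compensate by $\kappa|S\setminus S'||S'\setminus S|\ge\kappa$.

*Step 2: weights for one regular symbol.* We use Edmonds's tight-set argument [7]. Let $E=\{f\in\phi(x):n\mu[f]\le1\}$. Start from a very negative vector $y\in\mathbb R^E$. Raise each coordinate in turn as far as the constraints $y(S)\le h'(S)$, for $\emptyset\ne S\subseteq E$, allow.

Every feature of $E$ now lies in a tight set. By (17), the union of two intersecting tight sets is tight, so the maximal tight sets partition $E$. Note that $h\ge0$ on nonempty subsets of $E$, and that features outside $E$ cost nothing in (3) as singletons. Hence

$$y(E)\ge c_\mu(x)-\kappa r^2\ge F-\kappa r^2.$$

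Round each coordinate down, clip it to $[0,\lfloor F\rfloor]$, and extend by zero to $\phi(x)$. The resulting integer vector $y^x$ has sum at least $F-\kappa r^2-r$. It satisfies $y^x(S)\le h(S)$ on every nonempty subset of its support.

*Step 3: common weights.* Give every feature an independent uniform value in $\{0,\dots,\lfloor F\rfloor\}$. These values agree with a given $y^x$ on $\phi(x)$ with probability at least $(1+F)^{-r}$. So some assignment $y$ agrees with $y^x$ on a set of regular symbols of mass at least $\frac12(1+F)^{-r}$.

Condition $\mu$ on this set. The conditioned measure and $y$ satisfy the hypotheses of Lemma 2, with $K=2r(1+F)^r$ and with $F-\kappa r^2-r$ in place of $F$. This gives the stated bound. ∎

It remains to make Lemmas 1 and 3 meet. For each $x$, the function $\mu\mapsto\min\{c_\mu(x),F_n\}$ is continuous. By the definition of $F_n$, the set $\{x:c_\mu(x)\ge F_n\}$ is never empty. Map $\mu$ to the set of distributions supported there. This map has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem.

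At the fixed point, $c_\mu\ge F_n$ on the support of $\mu$. Lemma 3 gives the lower bound in (5), and Lemma 1 gives the upper bound. Finally, $|\mathcal T_n|\ge(d/n)^n$ by (11), which yields the bound on $F_n$. This proves Theorem 1.

### C. Proof of Theorem 2

The features of $x$ are the pairs $(j,x_{C_j})$. Under the uniform distribution $\mu$, the subset indexed by $B$ has $\mu[S]=1/m(B)$. Thus $c_\mu(x)=G_n$ for every $x$, and Lemmas 1 and 3 apply directly.

For the lower bound in (7), let $\mathcal L=\{j:m(\{j\})\ge n\}$. The other indices cost nothing as singletons, so

$$G_n=\min_{\pi\text{ partition of }\mathcal L}\ \sum_{B\in\pi}\log\frac{m(B)}n.$$

Given $x^n$, let $J$ be the set of symbols $z$ such that, for each $j\in\mathcal L$, some $x_i$ agrees with $z$ on $C_j$. This is a relational join; compare [2]. It contains all the $x_i$. Since $w$ is constant, the uniform distribution on $J$ belongs to the model.

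Take $X^n$ uniform, and fix $z$. Group the indices $j$ by the sample that agrees with $z$ on $C_j$. The union bound gives

$$\Pr(z\in J)\le\sum_{\pi\text{ partition of }\mathcal L}\ \prod_{B\in\pi}\frac n{m(B)}\le r^re^{-G_n}.$$

By (1) and Jensen's inequality,

$$R_n^*\ge\log\mathbf E\Big(\frac{|\mathcal A|}{|J|}\Big)^n\ge-n\log\frac{\mathbf E|J|}{|\mathcal A|}\ge nG_n-nr\log r.$$

### D. Proof of Theorem 3

There are $m^n$ arrays and at most $\prod_j\binom{m^{|C_j|}+n}n$ vectors of pattern counts. The argument of (10) gives the upper bound.

For the lower bound, we make the field contain many independent samples of a hierarchical model. Let $\ell=\lceil\log n\rceil$. We may assume $m\ge2\ell^k$, since otherwise the main term in (8) is absorbed by the error.

Regard $\ell^km'$ of the letters, where $m'=\lfloor m/\ell^k\rfloor$, as pairs. Each consists of a *marker* in $(\mathbb Z/\ell)^k$ and a *content* in $\{1,\dots,m'\}$. Let the tables vanish on all other letters. Let them also vanish unless the marker minus the position is constant modulo $\ell$ on the shape.

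The markers then place the shape relative to the cube $\{0,\dots,\ell-1\}^k$. If the shape lies inside the cube, let the table be an arbitrary positive function of the contents, chosen separately for each placement. If it wraps around, let the table equal one.

The differences generate $\mathbb Z^k$, so neighboring sites are linked by a chain of translates of shapes within a fixed distance $b$. We take $b$ larger than the diameters of the shapes. Marker minus position is then constant on the inner cube of side $L-2b$.

Given the markers, this inner cube contains at least $n'=(\lfloor(L-2b)/\ell\rfloor-1)^k$ aligned cubes of side $\ell$. Their contents are independent samples of the hierarchical model whose sets are the translates of the shapes inside one cube. By data processing, the average redundancy of the field is at least that of this model at length $n'$.

Put

$$a=\log m',\qquad e_j=\max(|C_j|a-\log n',0),\qquad \beta=\min\Big\{1,\ \frac a{\sum_je_j}\Big\}.$$

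Give weight $y=\beta e_j$ to every feature of a translate of $C_j$. We claim that any nonempty collection $S$ of translates with positive weights satisfies

$$y(S)\le a|V(S)|-\log n',\tag{18}$$

where $V(S)$ is the set of covered sites.

Call the lexicographically largest site of a translate its *top*. A site is the top of at most one translate of each shape, so the total weight with a given top is at most $a$. Let $S_1$ consist of the translates with the smallest top. Every later top is a site outside $V(S_1)$, so it suffices to prove (18) for $S_1$.

For a single translate, (18) holds because $\beta\le1$. Otherwise $V(S_1)$ strictly contains a translate of some $C_j$ with $e_j>0$. The right side of (18) is then at least $a+e_j\ge y(S_1)$. This proves the claim.

By (18), Lemma 2 applies at length $n'$ with the uniform distribution. There are at most $r\ell^k$ features per symbol, and we may take

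$$F=(\ell-b)^k\min\Big\{a,\sum_je_j\Big\},\qquad K=1+\ell^ka.$$

The resulting lower bound is $n'\big(F-O(\ell^k\log\ell)\big)$. Since $n'\ell^k=n(1-O(\ell/L))$, $a=\log m-O(\log\ell)$ and $a=O(\ell)$, this proves (8).

### E. Proof of Theorem 4

**Forests.** Root each component, write the maximum likelihood as a product of conditional ones, and sum out the leaves first. If the parent of a vertex has letter counts $n_c$, that vertex contributes $\prod_cD_{n_c,m}$.

This product is at most $(n+1)^mD_{n,m^2}$. To see this, keep in the sum $D_{n,m^2}$ only the sequences whose first coordinate has counts $n_c$. A type class has probability at least $(n+1)^{-m}$ under its own empirical distribution. Each root contributes $D_{n,m}\le(n+1)^m$, and (i) follows.

**The triangle.** Write $R^*(s,h)$ for its worst-case redundancy at length $s$ with $h$ letters per variable. We first show that it can fit a random sample almost perfectly at a particular density.

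**Lemma 4:** *If $h\to\infty$ and $s^2/h^3\to3$, then $R^*(s,h)\ge s\log(h^3/s)-o(s)$.*

*Proof.* Draw independent uniform samples $(a_i,b_i,c_i)$ for $i\le s$. Call the three features of a sample its *sides*. A *conflict* is an ordered triple of distinct samples $(i,j,k)$ with

$$b_i=b_j,\qquad c_j=c_k,\qquad a_k=a_i.$$

Each member of the conflict supplies one side of the symbol $(a_i,b_i,c_j)$. Any symbol whose three sides all occur in the data is a sample or arises from a conflict.

We certify samples in rounds, considering only those that share no side with another sample. A sample is certified in round $t$ if it is not yet certified and one of its sides has the following property: every conflict to which it supplies that side contains a sample certified in an earlier round. Mark one such side. Let $Y$ be the number of conflicts with no certified member at the end.

*Step 1: a source fitted to the data.* For a sample certified in round $t$, set $\theta=2K5^{-t}$ on its marked side and $\theta=-K5^{-t}$ on the other two. Set $\theta=0$ on the remaining observed sides and $\theta=-\infty$ on unobserved ones. Every sample then has exponent zero in (2).

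Consider a conflict whose earliest certified member belongs to round $t$. Its members from round $t$ supply unmarked sides, by the certification rule. Its exponent is therefore at most $-K5^{-t}+4K5^{-t-1}<0$.

Letting $K\to\infty$ gives $\sup_PP(X^s)\ge(s+Y)^{-s}$. By Jensen's inequality,

$$R^*(s,h)\ge s\log\frac{h^3}{s+\mathbf EY}.$$

It remains to show that $\mathbf EY=o(s)$.

*Step 2: the conflicts are locally a tree.* Build a configuration from sample 1, adding one conflict at a time. A conflict with one old and two new samples has conditional probability $h^{-3}$. So a rooted tree of $t$ conflicts, with specified roles, has $(1+o(1))(s^2/h^3)^t\to3^t$ expected embeddings.

Adding to a tree a conflict with two old samples and one new sample multiplies the expected count by $O(s/h^2)=o(1)$.

Adding a new conflict on three old samples multiplies it by $O(1/h)$, because at least one of its three equalities is new. Indeed, the tree forces two samples to agree in a coordinate only if every step of the path between them links that coordinate. If all three equalities were forced, the three paths would use different coordinates and share no step. In a tree, this happens only if the triple is already a conflict.

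The same two estimates show that, with probability $1-o(1)$, no sample within a fixed distance of sample 1 shares a side with another sample.

The limits $3^t$ are the expected embedding counts of a branching process. In it, each side of each sample begets a Poisson$(3)$ number of conflicts, each with two new samples. Its balls have sizes with finite exponential moments. By the method of moments, the ball of any fixed radius around sample 1 converges to the corresponding ball of this process. The same counts show that the number $\Delta$ of conflicts containing sample 1 has bounded second moment.

*Step 3: almost all samples are certified.* We evaluate the tree as in [11]. Let $p_t$ be the probability that a sample is not certified within $t$ rounds when it may use only two given sides, and each descendant may use only the two sides facing away from its parent. Then

$$p_0=1,\qquad p_{t+1}=\big(1-e^{-3p_t^2}\big)^2.$$

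Let $H=\sum_{j\le12}1/j$, which exceeds $3$. For $0<u<1$, the weighted inequality of arithmetic and geometric means gives

$$-\log(1-u)\ge\sum_{j\le12}\frac{u^j}j\ge Hu^{12/H}>3u^4.$$

Thus $1-e^{-3u^4}<u$ on $(0,1]$, and $\sqrt{p_t}$ decreases to zero. So sample 1 is certified with probability $1-o(1)$. By the Cauchy–Schwarz inequality,

$$\mathbf EY\le s\,\mathbf E\big[\Delta\,\mathbf 1\{\text{sample 1 is not certified}\}\big]=o(s).\qquad∎$$

We now embed many small triangle models in a large one. The device is Strassen's degeneration of the matrix multiplication tensor [18].

Put $\alpha=m^2/n$. The hypotheses of (9) say that $\alpha\to\infty$ and $\alpha^2=o(m)$. Let $h=\lfloor27\alpha^2/16\rfloor$, and let $q$ be the largest odd integer with $qh\le m$. In each alphabet, form $q$ groups of $h$ letters and discard the remaining letters. Label the groups by the integers from $-(q-1)/2$ to $(q-1)/2$.

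If $a',b',c'$ are the group labels, then $-K(a'+b'+c')^2$ is a sum of functions of pairs. Adding it to the exponent and letting $K\to\infty$ restricts the source to the $M=(3q^2+1)/4$ blocks with $a'+b'+c'=0$. Two labels determine the block, so distinct blocks share no feature. The model therefore contains every mixture of separately chosen triangle sources on these blocks.

In (1), keep only the sequences with fixed block counts $s_1,\dots,s_M$ that are as equal as possible. Under the mixing weights $s_i/n$, this count vector is the most probable one. Hence

$$R^*(n,m)\ge\sum_{i=1}^MR^*(s_i,h)-\log\binom{n+M}M.$$

Here $s_i\sim n/M\sim4h^2/(3\alpha)\to\infty$. So the binomial term is $o(n)$, and $s_i^2/h^3\to3$. Lemma 4 gives

$$R^*(n,m)\ge n\log\frac{3\alpha h}4-o(n)=3n\log\alpha+n\log\frac{81}{64}-o(n).$$

For the comparison with one table, recall from [19] that $D_{n,m^2}=\frac{n!}{n^n}[z^n]B(z)^{m^2}$, where $B(z)=\sum_kk^kz^k/k!=1+z+O(z^2)$. Bounding the coefficient by evaluation at $z=1/\alpha$ gives

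$$\log D_{n,m^2}\le n\log\alpha+O(n/\alpha+\log n).$$

This proves (9).

Finally, suppose that the last assertion of Theorem 4 failed for a sequence of constants $\alpha_i\to\infty$. For each $i$, choose an instance with $|m_i^2/n_i-\alpha_i|\le1$, $m_i\ge i\alpha_i^2$, and excess redundancy below $n_i/5$. These instances satisfy the hypotheses of (9). Since $\log(81/64)>1/5$, this is a contradiction, and the proof is complete.
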